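# A Farkas Lemma for DC Inequality Systems and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual characterization is obtained for the convex and difference convex (DC) consequences of an arbitrary system of inequalities $g_i\le h_i$ between continuous convex functions on a Banach space with the Radon–Nikodým property. It uses one weak\* closed cone, generated from conjugate epigraphs by a substitution rule, and needs no regularity condition. The characterization fails in every space without this property. For stable systems on a bounded set on which each $h_i$ is bounded, non-asymptotic forms are proved, up to an arbitrarily small slack. They hold for finite systems in every Banach space, and for all such systems with equi-Lipschitz $h_i$ exactly when the space is superreflexive. In infinite dimensions, no Borel condition on a sequence of multipliers can characterize all valid implications. Global optimality conditions for DC programs with DC constraints follow in spaces with the Radon–Nikodým property.

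**Key words:** DC optimization, Farkas' lemma, reverse convex constraints, Radon–Nikodým property, superreflexivity.

## 1. Introduction

The subject of this paper is the problem

$$(P)\qquad \text{global minimize } p(x)-f(x)\quad\text{subject to } g_i(x)\le h_i(x),\ i\in I,$$

in which $I$ is any index set and all the functions are continuous and convex on a real Banach space $X$. Reverse convex constraints, weakly convex constraints and zero-one conditions all take this form [13]. Optimality conditions for $(P)$ rest on the implication

$$\forall i\in I,\quad g_i(x)\le h_i(x)\ \Longrightarrow\ f(x)\le 0. \tag{1}$$

For consistent systems with all $h_i=0$, Jeyakumar and Glover [16] based their optimality conditions on the equivalence of (1) with

$$\operatorname{epi}f^*\subset \operatorname{cl}\Big(\operatorname{cocone}\bigcup_{i\in I}\operatorname{epi}g_i^*\Big). \tag{2}$$

They ended their paper with two questions. Does (1) have a complete dual characterization for general $h_i$? If it does, is there a non-asymptotic form under a regularity condition?

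The convex case has since been developed in depth [9, 10, 17]. For DC constraints, the characterizations known to us [4, 18, 24] replace each $h_i$ by an affine minorant and impose a convex Farkas condition for every possible choice of minorants. They give no counterpart of the single cone in (2). On the primal side, repeated convexification has been studied in $\mathbb R^n$ [1, 2, 3, 21, 22], where compactness arguments give convergence to the convex hull.

We answer both questions by means of the *substitution rule*

$$w+\operatorname{epi}h_i^*\subset K\ \Longrightarrow\ w+\operatorname{epi}g_i^*\subset K. \tag{3}$$

It says that $h_i$ may be replaced by $g_i$ in any inequality already recorded in the cone $K$. The main results are as follows.

1. If $X$ has the Radon–Nikodým property (RNP), then (1) holds exactly when $\operatorname{epi}f^*$ lies in the smallest weak\* closed convex cone that obeys (3) and contains an explicit initial cone. In general the initial cone involves auxiliary coordinates. Nothing is assumed about the data beyond continuity and convexity (Theorem 2.2 and Corollary 2.1). This covers all reflexive spaces and all separable dual spaces.
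2. In every space without the RNP this characterization fails, already for one convex and one reverse convex constraint (Theorem 2.3).
3. For bounded stable systems, as defined below, each valid linear inequality is reached, up to an arbitrarily small slack, in finitely many rounds of (3) without any closure. This holds in every Banach space if $I$ is finite. It holds for all such systems with equi-Lipschitz $h_i$ if and only if $X$ is superreflexive (Theorem 4.2).
4. In every infinite dimensional space, one reverse convex constraint rules out any general characterization by a sequence of multipliers satisfying a Borel condition. Moreover, no fixed countable ordinal bounds the number of rounds of (3) needed for bounded systems (Theorem 5.1).

Several ideas are borrowed. Examining the extreme points of a limiting relaxation is familiar from the finite dimensional work cited above. Non-attainment on non-dentable sets goes back to Huff and Morris [14] and Bourgain [5]. Superreflexivity has been related to iterated slicing in [23], and to approximation by DC functions in [7, 12]. Non-Borel attainment problems appear in Kaufman [19].

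Section 2 establishes the Farkas lemma, and Section 3 applies it to $(P)$. Section 4 treats non-asymptotic forms and Section 5 sequential multipliers. The counterexample for spaces without the RNP is constructed in the appendix.

## 2. The Substitution Rule and Farkas' Lemma

Let $E$ be a Hausdorff locally convex space. It will be either $X$ or a product $X\times\mathbb R^J$. We give $E'\times\mathbb R$ the weak\* topology and identify $w=(u,r)$ with the affine function $w(x)=u(x)-r$. The constant function $1$, that is $(0,-1)$, is written $\mathbf 1$.

With this convention, the conjugate epigraph $\operatorname{epi}f^*$ is the set of continuous affine minorants of $f$. A continuous convex function is the supremum of these minorants. For $D\subset E$ and $K\subset E'\times\mathbb R$, put

$$D^\circ=\{w: w\le 0\text{ on }D\},\qquad Z(K)=\{x: w(x)\le 0\text{ for all }w\in K\}.$$

We write $S$ for the solution set of the system in (1), and $\varphi_i=g_i-h_i$.

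**LEMMA 2.1.** *Let $K$ be a weak\* closed convex cone containing $-\mathbf 1$. If $Z(K)\neq\emptyset$, then $K=Z(K)^\circ$. If $Z(K)=\emptyset$, then $\mathbf 1\in K$.*

*Proof.* This is the standard separation argument. If $w_0=(u_0,r_0)\notin K$, there is $(z,s)\in E\times\mathbb R$ with $u(z)\le sr$ for all $(u,r)\in K$ and $u_0(z)>sr_0$. Since $-\mathbf 1\in K$, we have $s\ge0$.

If $s>0$, then $z/s\in Z(K)$ and $w_0(z/s)>0$. This case must occur when $w_0=\mathbf 1$, which proves the second assertion. If $s=0$ and $x\in Z(K)$, then $x+nz\in Z(K)$ and $w_0(x+nz)\to\infty$. In either case $w_0\notin Z(K)^\circ$. □

For a nonempty closed convex set $B\subset E$, let $\mathcal K(B)$ be the smallest weak\* closed convex cone that contains $B^\circ$ and obeys (3) for all $w$ and $i$. It exists because these properties pass to intersections. If all $h_i=0$, then (3) merely requires $\operatorname{epi}g_i^*\subset K$, and we recover the cone in (2) with the constraint $x\in B$ adjoined.

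A cone $D^\circ$ obeys (3) if and only if, for all $w$ and $i$,

$$w+h_i\le 0\text{ on }D\ \Longrightarrow\ w+g_i\le 0\text{ on }D. \tag{4}$$

This is so whenever $D$ consists of solutions. Hence every member of $\mathcal K(B)$ is nonpositive on the solutions lying in $B$. We refer to this fact as *soundness*.

Recall that $X$ has the RNP if and only if each nonempty closed bounded convex subset has slices of arbitrarily small diameter. We use two classical results [6, 25].

* A closed bounded convex set is the closed convex hull of its strongly exposed points, provided that $X$ has the RNP or the set is weakly compact.
* (Stegall's principle.) Let $X$ have the RNP, and let $\psi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, with $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $\psi-u$ has a strong minimum for a norm dense set of $u\in X'$. Here *strong* means that every minimizing sequence converges to the minimizer.

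We begin with the case in which the result is simplest. A *bounded system* consists of the inequalities $g_i\le h_i$ and a nonempty closed bounded convex set $B\subset X$ on which each $h_i$ is bounded above. Its solution set is $S\cap B$.

When $B$ is bounded, $B^\circ$ and $\mathbf 1$ generate all of $X'\times\mathbb R$. Lemma 2.1 then gives $K=Z(K)^\circ$ for every weak\* closed convex cone $K\supset B^\circ$, even if $Z(K)$ is empty.

**THEOREM 2.1.** *Consider a bounded system, and suppose that $X$ has the RNP or that $B$ is weakly compact. A continuous convex function $f$ is nonpositive on $S\cap B$ if and only if*

$$\operatorname{epi}f^*\subset\mathcal K(B).$$

*Proof.* Sufficiency is soundness. For necessity, write $\mathcal K(B)=D^\circ$ with $D=Z(\mathcal K(B))\subset B$. It is enough to show that every strongly exposed point $y$ of $D$ lies in $S$, since then $f\le0$ on $D$.

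Let $u$ strongly expose $y$, and fix $i\in I$ and $\eta>0$. By continuity there is $\gamma>0$ such that $h_i(x)\le h_i(y)+\eta$ whenever $x\in D$ and $u(y-x)\le\gamma$. Since $h_i$ is bounded above on $D$, for large $\lambda$ we have

$$h_i(x)\le h_i(y)+\eta+\lambda u(y-x)\qquad(x\in D).$$

By (4), the same inequality holds with $g_i(x)$ on the left. Taking $x=y$ gives $g_i(y)\le h_i(y)+\eta$, and $\eta$ was arbitrary. □

Without boundedness, the rule may never become applicable. For example, $h(x)=x^2$ has no affine majorant on $\mathbb R$. We overcome this by adding coordinates that bound the functions $h_i$.

Assume $0\notin I$. Let $(\theta_j)_{j\in J}$ be continuous convex functions on $X$, with $J\supset I\cup\{0\}$ and

$$\theta_0=\|\cdot\|^2,\qquad \theta_i=h_i\quad(i\in I).$$

One may take $J=I\cup\{0\}$; an extra index will be useful in Section 3. In $E=X\times\mathbb R^J$, with the product topology, put

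$$\Gamma=\{(x,t):\theta_j(x)\le t_j\text{ for all }j\in J\}.$$

Functions on $X$ are regarded as functions on $E$ that do not depend on $t$. A *weight* is a finitely supported vector $c\in\mathbb R_+^J$. The initial cone $\Gamma^\circ$ consists of the functions $w(x)-c\cdot t$, where $c$ is a weight and $w\in\operatorname{epi}(c\cdot\theta)^*$.

**THEOREM 2.2.** *Let $X$ have the RNP, let $I$ be arbitrary, and let $g_i,h_i$ be continuous convex functions. For every $w\in X'\times\mathbb R$ and every weight $c$,*

$$w\le c\cdot\theta\ \text{ on }S\quad\Longleftrightarrow\quad w(x)-c\cdot t\in\mathcal K(\Gamma).$$

*Proof.* The implication from right to left is soundness, applied at the points $(x,\theta(x))$ with $x\in S$.

For the converse, let $D=Z(\mathcal K(\Gamma))\subset\Gamma$. Each $\theta_j$ has an affine minorant. Hence $c\cdot\theta-u$ is bounded below and grows at least quadratically whenever $c_0>0$ and $u\in X'$.

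Suppose first that $D=\emptyset$, so that $\mathbf 1\in\mathcal K(\Gamma)$. For $\eta>0$, the function $w(x)-c\cdot t-\eta t_0$ is bounded above on $\Gamma$. It therefore lies in $\Gamma^\circ+\mathbb R_+\mathbf 1\subset\mathcal K(\Gamma)$. Letting $\eta\to0$ finishes this case.

Now let $D\ne\emptyset$. Then $\mathcal K(\Gamma)=D^\circ$, and (4) holds. For any weight $c$ with $c_0>0$, let $\psi_c$ be the largest lower semicontinuous function on $X$ such that $\psi_c(x)\le c\cdot t$ for all $(x,t)\in D$. It is proper and $\psi_c\ge c\cdot\theta$, so Stegall's principle applies to it. Its maximality gives

$$\inf_X(\psi_c-u)=\inf_{(x,t)\in D}\big(c\cdot t-u(x)\big)\qquad(u\in X'). \tag{5}$$

*Claim. If $c_0>0$ and $\psi_c-u$ has a strong minimum at $y$, then $y\in S$.*

Fix $i\in I$, and let $m$ be the value in (5).

*Case 1: $c_i>0$.* The affine function $\beta(x,t)=c\cdot t-u(x)-m$ satisfies

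$$\beta(x,t)\ge\psi_c(x)-u(x)-m\ge0\qquad\text{on }D.$$

Let $\eta>0$. As the minimum is strong, there is $\gamma>0$ such that $h_i(x)\le h_i(y)+\eta$ at all points of $D$ where $\beta\le\gamma$. Since $\sum_{j\ne i}c_j\theta_j-u$ is bounded below, there is also a constant $A$ with $c_ih_i\le\beta+A$ on $\Gamma$. Thus, for large $\lambda$,

$$h_i\le h_i(y)+\eta+\lambda\beta\qquad\text{on }D.$$

By (4), we may replace $h_i$ on the left by $g_i$. By (5), there are $(x_n,t^n)\in D$ with $\beta(x_n,t^n)\to0$, and then $x_n\to y$. Hence $g_i(y)\le h_i(y)+\eta$ for every $\eta>0$.

*Case 2: $c_i=0$.* Let $c^n$ be obtained from $c$ by setting its $i$th entry to $1/n$. Choose $u_n$ with $\|u_n-u\|\le1/n$ such that $\psi_{c^n}-u_n$ has a strong minimum. Let $y_n$ be the minimizer and $m_n$ the minimum value. Case 1 gives $g_i(y_n)\le h_i(y_n)$.

Evaluating the right side of (5) at fixed points of $D$ shows that $\limsup m_n\le m$. Choose $A\ge0$ with $h_i\ge-A(1+\|\cdot\|)$. By the maximality of $\psi_{c^n}$,

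$$\psi_{c^n}-u_n\ \ge\ \psi_c-u-\frac{A+1}{n}\,(1+\|\cdot\|).$$

Quadratic growth now shows that $(y_n)$ is bounded. The same inequality then shows that $(y_n)$ is a minimizing sequence for $\psi_c-u$. So $y_n\to y$, and $g_i(y)\le h_i(y)$ by continuity. The claim is proved.

Finally, let $w=(u,r)$ satisfy $w\le c\cdot\theta$ on $S$, with $c$ any weight. Given $\eta>0$, obtain $c'$ from $c$ by adding $\eta$ to $c_0$. Choose $u'$ with $\|u'-u\|\le\eta$ such that $\psi_{c'}-u'$ has a strong minimum, at $y$ say. By the claim $y\in S$. For every $(x,t)\in D$ we therefore have

$$c'\cdot t-u'(x)\ \ge\ c'\cdot\theta(y)-u'(y)\ \ge\ -r+\eta\|y\|^2-\eta\|y\|\ \ge\ -r-\eta/4 .$$

Letting $\eta\to0$ gives $w(x)-c\cdot t\le0$ on $D$, as required. □

The choice $c=0$ answers the first question of [16].

**COROLLARY 2.1.** *Under the hypotheses of Theorem 2.2, the implication (1) holds for a continuous convex function $f$ if and only if $\operatorname{epi}f^*\subset\mathcal K(\Gamma)$.*

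The assumption on the space cannot be weakened.

**THEOREM 2.3.** *Suppose that $X$ lacks the RNP. There are a closed bounded convex set $B$ and a Lipschitz convex function $h$ such that the system*

$$\operatorname{dist}(x,B)\le0,\qquad 0\le h(x)$$

*has exactly one solution $z$, and yet, for $f=\|\cdot-z\|$, the set $\operatorname{epi}f^*$ is contained in neither $\mathcal K(B)$ nor $\mathcal K(\Gamma)$. Here the family $(\theta_j)$ may include any additional functions that are bounded on bounded sets.*

*Proof.* The construction is given in the appendix. □

We close the section by building $\mathcal K(B)$ from below. For a convex cone $K$, let $K^+$ be the convex cone generated by $K$ and by all sets $w+\operatorname{epi}g_i^*$ for which $w+\operatorname{epi}h_i^*\subset K$. Passing from $K$ to $K^+$ is one *round*.

Put $K_0=B^\circ$ and $K_{\alpha+1}=\operatorname{cl}K_\alpha^+$. At limit ordinals, take the closure of the union of the earlier cones. These cones increase and eventually equal $\mathcal K(B)$.

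For a closed convex set $D\subset B$, let $\hat h_{i,D}$ be the infimum of the continuous affine majorants of $h_i$ on $D$. Define

$$R(D)=\{x\in D: g_i(x)\le\hat h_{i,D}(x)\text{ for all }i\in I\}.$$

This is the usual relaxation by concave envelopes, and it is monotone in $D$. Put $B_0=B$ and $B_{\alpha+1}=R(B_\alpha)$, with intersections at limit ordinals.

**LEMMA 2.2.** *For a bounded system, $K_\alpha=B_\alpha^\circ$ for all $\alpha$. Moreover, $x\in R(D)$ whenever, for each $i\in I$ and $\eta>0$, the point $x$ is a convex combination $\sum_l\lambda_lx_l$ of points of $D$ with $\sum_l\lambda_l\varphi_i(x_l)\le\eta$.*

*Proof.* The definitions give $Z((D^\circ)^+)=R(D)$, so the first assertion follows from Lemma 2.1 by induction. For the second, convexity gives

$$g_i(x)\le\sum_l\lambda_lg_i(x_l)\le\sum_l\lambda_lh_i(x_l)+\eta\le\hat h_{i,D}(x)+\eta.\qquad\square$$

**EXAMPLE 2.1.** On $B=[-\frac12,\frac12]$, the constraint $x\le x^2$ implies $x\le0$. For $0<b\le\frac12$, the concave envelope of $x^2$ on $[-\frac12,b]$ is $(b-\frac12)x+\frac b2$. One round therefore replaces $b$ by $b/(3-2b)$, and

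$$B_k=\Big[-\frac12,\ \frac1{3^k+1}\Big].$$

Each inequality $x\le\eta$ with $\eta>0$ is obtained after finitely many rounds, but $x\le0$ is obtained only in the limit.

## 3. DC Minimization with DC Constraints

We now return to $(P)$. Recall that $v\in\partial_\varepsilon f(a)$ means that $f(x)\ge f(a)+v(x-a)-\varepsilon$ for all $x$. Thus, as in [16, Lemma 2.1],

$$\operatorname{epi}f^*=\{f(a)+v(\cdot-a)-\varepsilon:\ \varepsilon\ge0,\ v\in\partial_\varepsilon f(a)\}. \tag{6}$$

The same formula expresses the rule (3) through the $\varepsilon$-subdifferentials of $g_i$ and $h_i$ at $a$. We include $p$ among the functions $\theta_j$, and call its coordinate $t_p$.

**THEOREM 3.1.** *Let $X$ have the RNP. A feasible point $a$ is a global minimizer of $(P)$ if and only if, for all $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$,*

$$v(x-a)-\varepsilon+p(a)-t_p\ \in\ \mathcal K(\Gamma).$$

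*Proof.* The point $a$ is optimal exactly when $f-f(a)+p(a)\le p$ on $S$. This holds if and only if it holds for every affine minorant of the left side. Apply (6) and Theorem 2.2. □

Two of the applications in [16] extend at once to DC constraints.

### 3.1. Convex Maximization

**COROLLARY 3.1.** *Under the hypotheses of Theorem 2.1, a point $a\in S\cap B$ maximizes $f$ on $S\cap B$ if and only if $(v,v(a)+\varepsilon)\in\mathcal K(B)$ for all $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$.*

*Proof.* Apply Theorem 2.1 and (6) to $f-f(a)$. □

### 3.2. Fractional Objectives

**COROLLARY 3.2.** *Let $X$ have the RNP, and suppose that $f>0$ and $p\ge0$ on $S$. A point $a\in S$ minimizes $p/f$ on $S$ if and only if, for all $\varepsilon\ge0$ and $v\in\partial_\varepsilon f(a)$,*

$$p(a)\big(f(a)+v(x-a)-\varepsilon\big)-f(a)\,t_p\ \in\ \mathcal K(\Gamma).$$

*Proof.* Optimality means that $p(a)f\le f(a)p$ on $S$. Apply (6) and Theorem 2.2. □

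## 4. Non-Asymptotic Forms

Throughout this section the system is bounded. We drop all closures and define

$$C_0=B^\circ,\qquad C_{k+1}=C_k^+\qquad(k=0,1,2,\dots).$$

Then $C_k\subset K_k=B_k^\circ$. The violation of the constraints is measured by

$$\Phi(x)=\max\Big\{0,\ \sup_{i\in I}\varphi_i(x)\Big\}.$$

We say that a cone $K$ *certifies* a continuous convex function $\psi$ if $\operatorname{epi}\psi^*\subset K$.

**LEMMA 4.1.** *Let $K\supset B^\circ$ be a convex cone, and let all the functions below be continuous and convex.*

*(a) If $K$ certifies $\psi_1,\dots,\psi_n$ and $\chi\le\max_l\psi_l$ on $B$, then $K$ certifies $\chi$.*

*(b) If $B$ is weakly compact, $K$ certifies every member of a family $(\psi_l)$, and $\chi<\sup_l\psi_l$ at each point of $B$, then $K$ certifies $\chi$.*

*(c) If $K$ certifies $\psi+h_i$, then $K^+$ certifies $\psi+g_i$.*

*Proof.* We use the Moreau–Rockafellar formula $\operatorname{epi}(\psi+\chi)^*=\operatorname{epi}\psi^*+\operatorname{epi}\chi^*$. It holds for proper convex functions when one of them is finite and continuous.

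(a) Let $w\le\chi$. By the theorem of the alternative for convex functions [11], some convex combination of the $\psi_l$ satisfies $w\le\sum\lambda_l\psi_l$ on $B$. Hence $w\in B^\circ+\sum_{\lambda_l>0}\lambda_l\operatorname{epi}\psi_l^*\subset K$.

(b) Let $w\le\chi$. The sets $\{\psi_l>w\}$ are weakly open and cover $B$. Pass to a finite subcover and apply (a) to $w$.

(c) Each $w\in\operatorname{epi}\psi^*$ satisfies the premise of (3). So $K^+$ contains $\operatorname{epi}\psi^*+\operatorname{epi}g_i^*=\operatorname{epi}(\psi+g_i)^*$. □

By Pisier's theorem [26], a superreflexive space has an equivalent norm $|\cdot|$ such that

$$\Big|\frac{x+y}2\Big|^q+\gamma|x-y|^q\le\frac{|x|^q+|y|^q}2$$

for some $q\ge2$ and $\gamma>0$. Apply the subgradient inequality at $y$ to the first term. It follows that a suitable multiple $N$ of $|\cdot|^q$ satisfies, for some constant $A$,

$$0\le N(x)\le A\|x\|^q,\qquad N(x)\ge N(y)+v(x-y)+\|x-y\|^q\quad(v\in\partial N(y)). \tag{7}$$

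In a Hilbert space one can take $q=2$ and $A=1$. In $L^s$, $1<s<\infty$, one can take $q=\max\{s,2\}$.

**THEOREM 4.1.** *Consider a bounded system. Let $\psi$ be a continuous convex function with $\psi\le\Phi$ on $B$, and let $k\ge1$.*

*(i) Let $X$ be any Banach space and let $I$ be finite. Put $H=\sum_ih_i$ and $V=\sup_BH-\inf_BH$. Then $C_k$ certifies $\psi-V/k$.*

*(ii) Let $X$ be superreflexive, with $q$ and $A$ as in (7), and let $I$ be arbitrary. Suppose that $\|x\|\le d$ on $B$ and that every $h_i$ is $L$-Lipschitz on $B$, where $d,L>0$. Then $C_k$ certifies $\psi-(A+2)Ld\,k^{-1/q}$.*

*Proof.* (i) The argument is modelled on Rådström's cancellation law [27]. Put $M=\sup_BH$ and $\psi_n=H+n\psi-M$. We show by induction that $C_n$ certifies $\psi_n$. This is clear for $n=0$.

Assume it for $n$. Since $\psi_n-h_i$ is convex, Lemma 4.1(c) shows that $C_{n+1}$ certifies $\psi_n+\varphi_i$ for each $i$. On $B$ we have

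$$\psi_{n+1}\le\psi_n+\Phi=\max\big\{\psi_n,\ \max_i(\psi_n+\varphi_i)\big\},$$

so Lemma 4.1(a) completes the induction. Finally, $\psi-V/k\le\psi_k/k$ on $B$.

(ii) Put $\rho=dk^{-1/q}$, $H=L\rho^{1-q}N$, $M=\sup_BH$ and

$$\psi_n=H+n(\psi-2L\rho)-M.$$

Again $C_0$ certifies $\psi_0$. For $y\in B$, let $\ell_y$ be a continuous affine minorant of $H$ that is exact at $y$. By (7) and the inequality $\|x-y\|\le\rho+\rho^{1-q}\|x-y\|^q$,

$$h_i-h_i(y)-L\rho+\ell_y\le H\qquad\text{on }B.$$

Suppose that $C_n$ certifies $\psi_n$. By parts (a) and (c) of Lemma 4.1, $C_{n+1}$ certifies

$$g_i-h_i(y)-L\rho+\ell_y+n(\psi-2L\rho)-M$$

for all $i\in I$ and $y\in B$. The value of this function at $y$ is $\psi_n(y)+\varphi_i(y)-L\rho$. Hence, at each $y\in B$, the supremum of these functions and $\psi_n$ is at least

$$\psi_n(y)+\Phi(y)-L\rho>\psi_{n+1}(y).$$

Since $X$ is reflexive, Lemma 4.1(b) shows that $C_{n+1}$ certifies $\psi_{n+1}$. To finish, note that $\psi-2L\rho-M/k\le\psi_k/k$ and $M/k\le AL\rho$. □

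Our regularity condition asks that the optimal values of linear objectives do not jump when the constraints are relaxed slightly. A bounded system is *stable* if, for every $w\in(S\cap B)^\circ$ and $\eta>0$, there is $\varepsilon>0$ such that

$$x\in B,\quad \Phi(x)\le\varepsilon\ \Longrightarrow\ w(x)\le\eta.$$

For a consistent system, stability follows from an *error bound* $\operatorname{dist}(x,S\cap B)\le\kappa\Phi(x)$ on $B$. In that case Theorem 4.1 gives explicit rates. For instance, if $I$ is finite and $f$ is 1-Lipschitz and nonpositive on $S\cap B$, then $C_k$ certifies $f-\kappa V/k$.

The next theorem answers the second question of [16].

**THEOREM 4.2.** *Suppose that a bounded system satisfies one of the following conditions:*

*(a) $X$ is finite dimensional;*

*(b) the system is stable and $I$ is finite;*

*(c) the system is stable, $X$ is superreflexive, and the $h_i$ have a common Lipschitz constant on $B$.*

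*Then a continuous convex function $f$ is nonpositive on $S\cap B$ if and only if*

$$\operatorname{epi}(f-\eta)^*\subset\bigcup_{k\ge0}C_k\qquad\text{for every }\eta>0. \tag{8}$$

*If $X$ is not superreflexive, this equivalence fails for some consistent bounded system of 1-Lipschitz reverse convex constraints that has an error bound.*

*Proof.* Sufficiency of (8) is soundness. For necessity, let $w\le f$ and $\eta>0$, so that $w\in(S\cap B)^\circ$.

In cases (b) and (c), stability and the boundedness of $B$ give $\lambda>0$ with $w-\eta/2\le\lambda\Phi$ on $B$. Theorem 4.1, applied to $(w-\eta/2)/\lambda$, shows that $w-\eta\in C_k$ for large $k$.

In case (a), the compact set $\{x\in B:w(x)\ge\eta/2\}$ is covered by finitely many of the open sets $\{\varphi_i>0\}$. The violation of the corresponding finite subsystem is bounded away from zero on this set. The preceding argument therefore applies to that subsystem.

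For the converse we use trees. An *$\varepsilon$-tree* is a finite complete binary tree of points in which each non-terminal point is the midpoint of its two successors, and these successors are at least $2\varepsilon$ apart. Let $B$ be the unit ball, and consider any system of constraints of the form

$$\varepsilon\le\|x-y\|. \tag{9}$$

By the triangle inequality, the average of $\varepsilon-\|\cdot-y\|$ over two successors is nonpositive. So Lemma 2.2 shows that the root of an $\varepsilon$-tree of height $k$ in $B$ belongs to $B_k$.

If $X$ is not superreflexive, James's theorem [15] gives $\varepsilon\in(0,1)$ such that $B$ contains $\varepsilon$-trees of every height. After translating the trees and halving both them and $\varepsilon$, we may assume that every root is $0$. Thus $0\in B_k$ for all $k$.

Fix a unit vector $z$, and impose (9) for all $y\in X$ with $\|y-z\|\ge\varepsilon$. Then $z$ is feasible. For $x\in B\setminus\{z\}$, take $y$ on the ray from $z$ through $x$, at distance $\max\{\varepsilon,\|x-z\|\}$ from $z$. This gives

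$$\Phi(x)\ge\min\{\varepsilon,\|x-z\|\}\ge\tfrac\varepsilon2\|x-z\|.$$

So $z$ is the only solution in $B$, and an error bound holds. The function $f=\|\cdot-z\|$ has $f(0)=1$, whereas every member of every $C_k$ is nonpositive at $0$. Hence (8) fails. □

Example 2.1 shows that the slack $\eta$ in (8) cannot be removed, even for one smooth constraint in one variable with an error bound.

The orders of magnitude in Theorem 4.1 are attained. Consider the bounded systems that have $B$ inside the unit ball, at most $m$ constraints, 1-Lipschitz functions $h_i$, and $\Phi\ge\varepsilon$ on $B$. Let $r_X(m,\varepsilon)$ be the least $k$ such that $\mathbf 1\in C_k$ for all of them. This is the worst-case number of rounds needed to prove inconsistency. We write $m=\infty$ when $I$ is unrestricted.

**THEOREM 4.3.** *Let $0<\varepsilon\le\frac12$.*

*(i) In every Banach space, $r_X(m,\varepsilon)\le2m/\varepsilon+1$.*

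*(ii) In a Hilbert space of dimension at least two, and for $4\le m\le\infty$, the number $r_X(m,\varepsilon)$ lies between two positive absolute multiples of $\min\{m/\varepsilon,\ \varepsilon^{-2}\}$.*

*(iii) In $X=L^s[0,1]$, $1<s<\infty$, the number $r_X(\infty,\varepsilon)$ has exact order $\varepsilon^{-\max\{s,2\}}$, with constants depending on $s$.*

*Proof.* All the upper bounds follow from Theorem 4.1 with $\psi\equiv\varepsilon$, since $V\le2m$.

For the lower bound in (iii), put $q=\max\{s,2\}$. The space $L^s[0,1]$ contains $\ell_q$ isometrically; let $(e_l)$ be the unit vector basis of such a copy. The points $\varepsilon\sum_{l\le n}\pm e_l$, for $0\le n\le\varepsilon^{-q}$, form an $\varepsilon$-tree in the unit ball $B$. The system (9), taken over all $y\in B$, has $\Phi\equiv\varepsilon$ on $B$, and $B_k\neq\emptyset$ for $k\le\varepsilon^{-q}$.

For the lower bound in (ii), put $n=\min\{m,\lfloor2/\varepsilon\rfloor\}\ge4$ and $\vartheta=2\pi/n$. In a two dimensional subspace, take unit vectors $v_1,\dots,v_n$ at successive angles $\vartheta$, with indices read modulo $n$. Put

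$$P_r=\operatorname{co}\{rv_1,\dots,rv_n\},\qquad W_i=\mathbb R_+v_i+\mathbb R_+v_{i+1}.$$

On $B=P_1$, impose the $n$ constraints $\varepsilon\le\operatorname{dist}(x,W_i)$. The wedges $W_i$ cover the plane, so $\Phi\equiv\varepsilon$ on $B$.

Let $\frac12\le r\le1$ and $\lambda=\varepsilon/(r\sin\vartheta)$. Then $\lambda\le1$, because $\sin\vartheta\ge4/n$. The $i$th constraint holds at the vertices $rv_l$ with $l\ne i,i+1$, and at the two points

$$r\big((1-\lambda)v_i+\lambda v_{i-1}\big),\qquad r\big((1-\lambda)v_{i+1}+\lambda v_{i+2}\big).$$

The convex hull of all these points is $P_r$ with its $i$th side moved inwards by $2\varepsilon\sin(\pi/n)$. By Lemma 2.2, $R(P_r)$ contains the intersection of these $n$ hulls. That intersection is $P_{r'}$, where

$$r'=r-2\varepsilon\tan(\pi/n)\ge r-8\varepsilon/n.$$

Hence $B_k\ne\emptyset$, and so $\mathbf 1\notin C_k$, for all $k\le n/(16\varepsilon)$. □

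## 5. Sequential Multipliers

In a separable reflexive space, the closure in (2) is a norm closure. A valid linear inequality for a consistent countable convex system is then witnessed by a sequence of multipliers and $\varepsilon$-subgradients [17]. Such a sequence is a point of a Polish space, and the conditions imposed on it are Borel.

More generally, suppose that the instances of a problem are parametrized by a Polish space. If validity is equivalent to the existence of a certificate in a Polish space, and the relation between instance and certificate is Borel, then the valid instances form an analytic set. This allows for any countable combination of limits in the test. The next theorem excludes all such characterizations of (1), whether or not they use the rule (3).

**THEOREM 5.1.** *Let $X$ be infinite dimensional. There are $u\in X'$, a Lipschitz convex function $h$, and sets $B(b)$, $b\in\{0,1\}^{\mathbb N}$, with the following properties. Each $B(b)$ is cut out of a fixed ball by countably many linear inequalities, in which $b$ occurs only on the right-hand side. The bounded system*

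$$x\in B(b),\qquad 0\le h(x) \tag{10}$$

*always has the solution $x=0$, and:*

*(i) the set of $b$ for which (10) implies $u(x)\le0$ is not analytic;*

*(ii) for every countable ordinal $\alpha$, there is $b$ for which this implication holds but $(u,0)\notin K_\alpha$.*

*Proof.* We use as index set the countable set of finite sequences $s$ of natural numbers. Write $|s|$ for the length of $s$ and $s|k$ for its initial segment of length $k$. Two sequences are *comparable* if one extends the other.

Since $X$ contains a basic sequence, it has a biorthogonal system $(e_s,e_s^*)$ with $\|e_s\|=1$ and $\sup_s\|e_s^*\|<\infty$. Put $\xi_s=2^{|s|}e_s^*$ and $u=\xi_\emptyset$. Define $B(b)$ by

$$\|x\|\le2,\qquad|\xi_s(x)|\le b_s\ \text{ for all }s,\qquad\sum_{s\in F}|\xi_s(x)|\le u(x),$$

where $F$ runs over the finite sets of pairwise incomparable sequences. Let

$$h(x)=\sum_{k\ge1}4^{-k}\sup_{|s|=k}|\xi_s(x)|-\tfrac13u(x).$$

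This function is convex and Lipschitz, and $x=0$ solves (10).

(i) Let $b$ be the indicator of a tree $T$, which here means a nonempty set of finite sequences closed under taking initial segments. If $T$ has an infinite branch $(s_k)_{k\ge0}$, then $x=\sum_k2^{-k}e_{s_k}$ solves (10) and has $u(x)=1$.

Conversely, let $x$ solve (10) with $u(x)>0$. Each supremum in the definition of $h(x)$ is at most $u(x)$, so $h(x)\ge0$ forces all of them to equal $u(x)$. For each $k\ge1$, choose $s_k$ of length $k$ with $|\xi_{s_k}(x)|>u(x)/2$. These sequences belong to $T$ and are pairwise comparable. They therefore form an infinite branch.

Thus the implication holds exactly when $T$ is well founded. The trees form a closed subset of the parameter space, and the well-founded trees do not form an analytic set [20]. This proves (i).

(ii) For a well-founded tree, let $\operatorname{rk}(s)$ be the supremum of $\operatorname{rk}(s')+1$ over the immediate successors $s'$ of $s$ in the tree. Every countable ordinal occurs as the rank of a root [20]. Choose a well-founded tree $T$ with $\operatorname{rk}(\emptyset)\ge\omega\cdot\alpha$, and let $b$ be its indicator.

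For $s\in T$ and signs $\sigma_k=\pm1$, put

$$x_{s,\sigma}=e_\emptyset+\sum_{k=1}^{|s|}\sigma_k2^{-k}e_{s|k}.$$

These points lie in $B(b)$, and $h(x_{s,\sigma})=-4^{-|s|}/3$. We show by induction on $\beta$ that

$$\operatorname{rk}(s)\ge\omega\cdot\beta\ \Longrightarrow\ x_{s,\sigma}\in B_\beta\ \text{ for all }\sigma.$$

The initial and limit steps are immediate. Suppose that $\operatorname{rk}(s)\ge\omega\cdot\beta+\omega$. For every $k$, the sequence $s$ has an extension $s'\in T$ of length $|s|+k$ and of rank at least $\omega\cdot\beta$. The point $x_{s,\sigma}$ is the average of the points $x_{s',\sigma'}\in B_\beta$ over all extensions $\sigma'$ of $\sigma$. Each of these violates the constraint by at most $4^{-k}$. Lemma 2.2 gives $x_{s,\sigma}\in B_{\beta+1}$.

Hence $e_\emptyset\in B_\alpha$. Since $u(e_\emptyset)=1$, we conclude that $(u,0)\notin B_\alpha^\circ=K_\alpha$. □

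For a bounded system in a separable space, the decreasing closed sets $B_\alpha$ become constant at some countable ordinal. Part (ii) shows that in infinite dimensions this ordinal has no countable bound. Together with Theorem 4.2(a), it also shows that $K_\omega=(S\cap B)^\circ$ for all bounded systems if and only if $X$ is finite dimensional.

## 6. Conclusions and Further Research

The cone of Jeyakumar and Glover extends to DC systems through the rule (3), and the geometry of the space determines what the extension achieves. It describes all valid implications exactly in the spaces with the RNP. The finite form (8) holds for all bounded stable systems with equi-Lipschitz $h_i$ exactly in the superreflexive spaces. It holds for all bounded systems exactly in finite dimensions.

These results concern the existence and depth of certificates. They do not provide an efficient algorithm, since testing the premise of (3) is a convex maximization problem and one round may use infinitely many such tests.

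Two questions remain. For which systems can the slack in (8) be removed? And how does $r_X(m,\varepsilon)$ depend jointly on $m$ and $\varepsilon$ outside Hilbert spaces?

## 7. Appendix – Spaces without the Radon–Nikodým Property

The proof of Theorem 2.3 starts from a lemma of Huff and Morris [14], whose short proof we include.

**LEMMA 7.1.** *Let $D$ be a nonempty closed bounded convex set, all of whose slices have diameter greater than $5\delta$, where $\delta>0$. For every finite set $F$,*

$$D=\operatorname{cl}\operatorname{co}\{x\in D:\operatorname{dist}(x,F)>2\delta\}.$$

*Proof.* Let $D_0$ be the set on the right, and suppose that $D_0\neq D$. Let $D_1,\dots,D_n$ be the intersections of $D$ with the closed balls of radius $2\delta$ about the points of $F$. Take the least $l\ge1$ for which $D=\operatorname{cl}\operatorname{co}(D_0\cup\dots\cup D_l)$, and put $G=\operatorname{cl}\operatorname{co}(D_0\cup\dots\cup D_{l-1})$.

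Then $G\ne D$ and $D_l\neq\emptyset$. Also $G\neq\emptyset$, because $\operatorname{diam}D_l\le4\delta$. Choose $u\in X'$ with $\sup_Du-\sup_Gu=1$.

Suppose that a convex combination $\lambda x+(1-\lambda)y$, with $x\in G$ and $y\in D_l$, lies in the open slice $\{u>\sup_Du-\gamma\}$ of $D$. Then $\lambda<\gamma$. Such points are dense in the slice, so its diameter is at most $4\delta+2\gamma\operatorname{diam}D$. For small $\gamma$ this is a contradiction. □

The lemma already shows that the obstruction is not peculiar to the rule (3). The system $x\in D$, $\delta\le\|x-y\|$ $(y\in D)$ is inconsistent, yet each finite subsystem has exactly the same convex consequences as $x\in D$ alone.

All martingales below are taken with respect to finite $\sigma$-algebras whose atoms have positive probability. We write $\mathbb E_n$ for the $n$th conditional expectation. Let $(x_n)$ be a martingale, and let $\theta$ be a convex function that is bounded on the set of its values. By Jensen's inequality, the limit

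$$\theta^{(n)}=\lim_{l\to\infty}\mathbb E_n\,\theta(x_l) \tag{11}$$

exists and defines a bounded martingale with $\theta^{(n)}\ge\theta(x_n)$.

*Proof of Theorem 2.3.* The RNP is separably determined and is preserved by finite direct sums [6]. So $X$ has a separable closed proper subspace $Y$ without the RNP. Choose $D\subset Y$ and $\delta$ as in Lemma 7.1. Choose also $e\in X$ and $e^*\in X'$ with $e^*(e)=1$ and $e^*=0$ on $Y$. Write $Px=x-e^*(x)e$.

*A martingale in $Y$.* Following Davis and Phelps [8], enlarge $D$ to

$$U=D+\{y\in Y:\|y\|<\delta\}.$$

Let $F$ be finite and $x\in U$. By Lemma 7.1, we can write $x=\sum_l\lambda_ld_l+y$, where the sum is a convex combination of points $d_l\in D$ with $\operatorname{dist}(d_l,F)>2\delta$, and $y\in Y$ has $\|y\|<\delta$. Thus $x$ is a convex combination of the points $d_l+y\in U$, each at distance greater than $\delta$ from $F$.

Let $(y_k)_{k\ge1}$ be dense in $U$. Repeating this splitting gives a martingale $(M_n)$ in $U$ with $\|M_n-y_k\|\ge\delta$ whenever $k\le n$. Define Lipschitz convex functions on $X$ by

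$$\nu(x)=\sum_{k\ge1}2^{-k}\|x-y_k\|,\qquad \mu(x)=\sum_{k\ge1}2^{-k}\max\{\delta,\|x-y_k\|\}.$$

Then $\nu<\mu$ on $\operatorname{cl}U$, while $0\le\mu(M_n)-\nu(M_n)\le2^{-n}\delta$.

*The system.* Let $\mu^{(n)}$ be obtained from $\mu$ and $(M_n)$ by (11). Put

$$x_n=M_n+\mu^{(n)}e,\qquad h(x)=\nu(Px)-e^*(x).$$

Then $(x_n)$ is a bounded martingale, and $h$ is Lipschitz and convex. Let $G$ be the closed convex hull of all values of $(x_n)$. On $G$ we have $Px\in\operatorname{cl}U$ and $\mu(Px)\le e^*(x)$. Hence $h<0$ on $G$. On the other hand,

$$\mathbb E_n\,h(x_l)=\mathbb E_n\,\nu(M_l)-\mu^{(n)}\longrightarrow0\qquad(l\to\infty). \tag{12}$$

Put $z=\nu(0)e$, so that $h(z)=0$, and let $B=\operatorname{co}(G\cup\{z\})$. This set is closed, bounded and convex. By convexity, $h<0$ on $B\setminus\{z\}$. So $z$ is the only solution of the system in the theorem.

*The cones.* For either constraint of this system, $\mathbb E_n\varphi_i(x_l)\to0$ as $l\to\infty$. For the first this holds because $x_l\in B$, and for the second it is (12).

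To treat $\mathcal K(B)$, put $\tilde x_n=x_n$. To treat $\mathcal K(\Gamma)$, use (11) to form the martingale $\tilde x_n=(x_n,(\theta_j^{(n)})_{j\in J})$, which takes its values in $\Gamma$. In either case let $W$ be the set of all values of $(\tilde x_n)$. Then $W^\circ$ is a weak\* closed convex cone containing the initial cone.

Suppose that $w+h_i\le0$ on $W$. By Jensen's inequality, for $l\ge n$,

$$w(\tilde x_n)+g_i(x_n)\ \le\ \mathbb E_n\big(w(\tilde x_l)+g_i(x_l)\big)\ \le\ \mathbb E_n\,\varphi_i(x_l).$$

Letting $l\to\infty$ gives $w+g_i\le0$ on $W$. By (4), $W^\circ$ obeys the substitution rule, so it contains $\mathcal K(B)$ or $\mathcal K(\Gamma)$, as the case may be.

Finally, no value of $x_0$ equals $z$, since $h<0$ on $G$. So $f=\|\cdot-z\|$ is positive at a point of $W$, and $\operatorname{epi}f^*\not\subset W^\circ$. □
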